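# Online Markov decision processes against the hindsight Gibbs policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an *online Markov decision process* (MDP), the dynamics are known and the rewards change arbitrarily. Ma, Zhang and Sugiyama (2015) stated a regret bound $O(T^{C_v})$ for policy iteration with a Lipschitz improvement operator, where $C_v$ is a contraction constant. Their proof compares the agent with the operator's fixed point for the average reward in hindsight. We determine how small the regret against this policy can be. For the Gibbs operator with temperature $\kappa$, the optimal regret over MDPs with mixing time $\tau$ has order $(\tau^2/\kappa)\ln\ln T$, whatever the numbers of states and actions, and it is bounded when $T$ is known. No contraction is needed. Instead, every MDP has an explicit threshold for $\kappa\ln T$ at which the minimax regret drops from order $\sqrt T$ to order $\ln T$. For general contractive operators with positive probabilities, the minimax regret is either bounded or of order $\sqrt T$. The original algorithm has linear regret, which becomes logarithmic when it is run at a lower temperature.

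## 1 Introduction

A *Markov decision process* (MDP) describes an agent whose actions determine both its reward and its next state. In the *online MDP*, the environment selects a new reward function for every time step and discloses it after the agent has acted. The agent is judged by its *regret*, the amount by which a stationary policy chosen in hindsight outperforms it over $T$ steps.

Even-Dar et al. (2009) obtained regret $O(\sqrt T)$ against the best policy by running an expert algorithm in each state. Later work improved the dependence on the mixing time or the episode length (Zimin and Neu, 2013; Neu et al., 2014; Dick et al., 2014; Cardoso et al., 2019; Li and Tsuchiya, 2026). The order $\sqrt T$ cannot be improved, since random rewards force it even against the better of two fixed policies.

Ma, Zhang and Sugiyama (2015) proposed *online MDP with policy iteration* (OMDP-PI), which applies a Lipschitz improvement operator $\Gamma$ to the averages of past reward and value functions. Their Theorem 1 states regret $O(T^{C_v})$ against the policies generated by $\Gamma$, where the contraction constant $C_v$ can be arbitrarily small. Read literally, this conflicts with the $\sqrt T$ lower bound. However, their proof treats the comparator as the policy to which offline policy iteration with $\Gamma$ converges on the average reward. This policy depends smoothly on the rewards, so the usual lower bound does not apply to it.

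Our purpose is to find the optimal regret against this *hindsight policy*. We obtain four results.

1. For the Gibbs operator, one algorithm that knows neither $T$ nor $\kappa$ has asymptotic regret $O((\tau^2/\kappa)\ln\ln T)$ for every $\kappa>0$. A lower bound matches this up to a universal constant. If $T$ and $\kappa$ are known, the factor $\ln\ln T$ disappears.
2. Each MDP has an explicit constant $\Delta^*$ such that, for $\kappa=\theta/\ln T$, the minimax regret is $\Theta(\sqrt T)$ if $\theta<2\Delta^*$ and $\Theta(\ln T)$ if $\theta>2\Delta^*$.
3. For every contractive operator with positive probabilities, the minimax regret is $O(1)$ or $\Theta(\sqrt T)$, and a simple criterion decides which.
4. OMDP-PI has linear regret even against the hindsight policy, so the bound stated for it is false. At a sufficiently low temperature its regret is logarithmic.

Section 2 sets up the problem. Section 3 treats the Gibbs operator, and Section 4 treats general operators. Section 5 examines OMDP-PI. Section 6 discusses related work, and Section 7 concludes.

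## 2 Problem definition and preliminaries

This section introduces the model, some basic estimates, and the regret that we study.

### 2.1 Online Markov decision process

An instance consists of the following objects.

- $S$ and $A$ are finite sets of states and actions, with $|A|\ge2$.
- $p(s'|s,a)$ is a known transition probability, and the initial distribution is fixed.
- $r_1,r_2,\ldots:S\times A\to[0,1]$ are chosen in advance. The whole function $r_t$ is revealed after step $t$.

We write $\hat r_t=\frac1t\sum_{k\le t}r_k$. The expected total reward over $T$ steps is $R_{\mathcal A}(T)$ for a possibly randomized algorithm $\mathcal A$, and $R_\pi(T)$ for a stationary policy $\pi$.

Let $\pi(s)$ be the action distribution at $s$, and let $P^\pi$ be the induced transition matrix. A policy is *positive* if all its probabilities are positive. We make two standard assumptions throughout.

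**Assumption 1.** There is $\tau\ge1$ such that $\|(d-d')P^\pi\|_1\le e^{-1/\tau}\|d-d'\|_1$ for all policies $\pi$ and state distributions $d,d'$.

**Assumption 2.** The uniform policy $u$, and hence every positive policy, induces an irreducible chain.

Put $\alpha=e^{-1/\tau}$, $h=1/(1-\alpha)$ and $H=h+1$. Then $\tau\le h\le H\le3\tau$.

### 2.2 Preliminaries

Let $d_\pi$ be the stationary distribution of $\pi$, and set $\mu_\pi(s,a)=d_\pi(s)\pi(a|s)$. The measures $\mu_\pi$ form a polytope $\mathcal M$. A policy is recovered from a point of $\mathcal M$ by conditioning on the state, with arbitrary choices at states of mass zero. The average reward is $\rho_r(\pi)=\langle\mu_\pi,r\rangle$.

Write $PV(s,a)=\sum_{s'}p(s'|s,a)V(s')$. The value functions are determined by
$$Q_r^\pi=r-\rho_r(\pi)+P\mathcal V_r^\pi,\qquad \mathcal V_r^\pi(s)=\langle\pi(s),Q_r^\pi(s,\cdot)\rangle,\qquad\langle d_\pi,\mathcal V_r^\pi\rangle=0 .$$
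With $\operatorname{sp}=\max-\min$, Assumption 1 gives $\operatorname{sp}\mathcal V_r^\pi\le h\operatorname{sp}r$ and $\operatorname{sp}Q_r^\pi\le H\operatorname{sp}r$. Averaging $Q_r^\pi-\mathcal V_r^\pi$ under $\mu_{\pi'}$ gives the performance difference identity
$$\rho_r(\pi')-\rho_r(\pi)=\mathbb E_{s\sim d_{\pi'}}\langle\pi'(s)-\pi(s),Q_r^\pi(s,\cdot)\rangle. \tag{1}$$

The Bellman optimality operator contracts $\operatorname{sp}$ by the factor $\alpha$. Hence the equation $\rho_r^*+V_r^*(s)=\max_a(r+PV_r^*)(s,a)$ has a solution, unique up to adding a constant to $V_r^*$, and $\operatorname{sp}V_r^*\le h$. The *gap* is
$$\Delta_r(s,a)=\rho_r^*+V_r^*(s)-r(s,a)-PV_r^*(s,a)\in[0,H].$$
It satisfies $\rho_r^*-\rho_r(\pi)=\langle\mu_\pi,\Delta_r\rangle$. By telescoping, no algorithm collects more than $n\rho_r^*+h$ in expectation during $n$ consecutive steps with reward $r$. We call $r$ *neutral* if all policies have the same average reward, or equivalently if $\Delta_r\equiv0$.

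The next lemma, in which $D$ is the Kullback–Leibler divergence, is proved in Appendix A. Parts (a) and (c) are standard.

**Lemma 1.**

(a) For all $\pi,\pi'$, we have $\|\mu_\pi-\mu_{\pi'}\|_1\le H\,\mathbb E_{s\sim d_\pi}\|\pi(s)-\pi'(s)\|_1$.

(b) If $\pi'$ is positive, then $D(\mu_\pi\|\mu_{\pi'})\le H\,\mathbb E_{s\sim d_\pi}D(\pi(s)\|\pi'(s))$.

(c) If $\mathcal A$ follows policies $\pi_t$ that depend only on past reward functions, then
$$\Big|R_{\mathcal A}(T)-\sum_{t\le T}\rho_{r_t}(\pi_t)\Big|\le h+\frac h2\sum_{t<T}\|\mu_{\pi_{t+1}}-\mu_{\pi_t}\|_1 .$$
In particular, $|R_\pi(T)-T\rho_{\hat r_T}(\pi)|\le h$.

### 2.3 The hindsight policy

An improvement operator $\Gamma$ maps a reward function and a value function to a policy. The *Gibbs operator* with temperature $\kappa$ is
$$\Gamma_\kappa(r,V)(a|s)\propto\exp\big((r+PV)(s,a)/\kappa\big).$$
A policy $\pi$ is a *fixed point for $r$* if $\pi=\Gamma(r,\mathcal V_r^\pi)$. A *hindsight policy* is a fixed point for $\hat r_T$. Ma et al. (2015) use this property of the comparator in the proof of their Lemma 2, when they bound its distance from the current policy by a distance between value functions.

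The Gibbs operator has a fixed point by Brouwer's theorem. If there are several, we compete with the best one:
$$L^\kappa_{\mathcal A}(T)=\max\big\{R_{\pi^*}(T):\pi^*=\Gamma_\kappa(\hat r_T,\mathcal V^{\pi^*}_{\hat r_T})\big\}-R_{\mathcal A}(T).$$
Both returns are ordinary rewards, with no entropy bonus. The *minimax regret* of an MDP is the infimum of the worst-case regret over algorithms that know $T$ and the operator.

## 3 Online MDPs with the Gibbs operator

In this section we give an algorithm, bound its regret, and show that the bound is optimal. The idea is to make the regret against any policy shrink with that policy's distance from $u$. We then show that the suboptimality of the hindsight policy pays for this distance.

### 3.1 Algorithm

Represent a policy by $z_\pi=\mu_\pi/\mu_u-1$. These functions form a polytope $\mathcal Z$. Let $\mathbb E_u$ denote the average over $(s,a)\sim\mu_u$.

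Given rates $\eta_k\in(0,1/H]$ and positive weights $w_k$ with finite sum $\bar w$, define
$$F_t(y)=\sum_kw_k\,e^{-H\eta_k^2t}\cosh(\eta_ky),\qquad f_t(z)=\sup_{y\in\mathbb R}\{zy-F_t(y)\}.$$
The *online MDP with hyperbolic potential* (OMDP-HP) algorithm is as follows.

- For $t=1,2,\ldots$
  1. Find the $z\in\mathcal Z$ that maximizes the strictly concave function $\mathbb E_u\big[z\sum_{i<t}r_i-f_{t-1}(z)\big]$.
  2. Act according to a policy $\pi_t$ with $z_{\pi_t}=z$.
  3. Observe $r_t$.

We use two versions. Each comes with a quantity $\ell\ge1$, defined in terms of a parameter $\lambda>0$.

- *Known horizon.* Use the single rate $(HT)^{-1/2}$ with weight $\bar w=\lambda$. Put $\ell=1$.
- *Anytime.* Use $\eta_k=2^{-k}/H$ and $w_k=1/((k+1)(k+2))$ for $k\ge0$, so that $\bar w=1$. Put $\ell=2\ln(2+\ln T)+\ln(1+\lambda)$. Here $\lambda$ enters only the analysis.

For both versions, let
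$$U=2\lambda\ell+\bar w+2h,\qquad\Lambda=5\sqrt\ell+\ln\big(1+4\sqrt{HT}/\lambda\big).$$

### 3.2 Regret analysis

**Theorem 2.** Let $\kappa>0$, $\lambda=768H^2/\kappa$ and $T\ge H\ell$. If
$$\kappa\sqrt T\ge48H^{3/2}\big(e^{H/\kappa}+H\big)\Lambda, \tag{2}$$
then OMDP-HP satisfies $L^\kappa_{\mathcal A}(T)\le U$ for every reward sequence. Explicitly,
$$U=\begin{cases}\dfrac{2304H^2}{\kappa}+2h&\text{(known horizon)},\\[3mm] \dfrac{1536H^2}{\kappa}\big(2\ln(2+\ln T)+\ln(1+\lambda)\big)+2h+1&\text{(anytime)}.\end{cases}$$
Moreover, with or without (2), every policy $\pi$ satisfies
$$R_\pi(T)-R_{\mathcal A}(T)\le U+(1+3H\ln|A|)\,\Lambda\sqrt{HT}. \tag{3}$$

**Remark.** The conditions on $T$ hold beyond a time that depends only on $\tau$ and $\kappa$. Neither this time nor $U$ involves $|S|$, $|A|$ or the smallest stationary probability. The anytime version attains its bound for all temperatures at once. By (3), it also keeps regret $O(\sqrt T\ln T)$ against the best policy.

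For the proof, fix a hindsight policy $\pi^*$ and sharpen it to $\pi'(a|s)\propto\pi^*(a|s)^2$. Define
$$j(s)=\sum_a\big(\pi'(a|s)-\pi^*(a|s)\big)\ln\frac{\pi'(a|s)}{\pi^*(a|s)},\qquad J=\mathbb E_{s\sim d_{\pi'}}j(s),\qquad K=\max_{s,a}\frac{\pi^*(a|s)}{\pi'(a|s)}.$$
Here $J\ge0$. Since $\pi^*(a|s)/\pi'(a|s)\le\max_b\pi^*(b|s)/\pi^*(a|s)$, we have $1\le K\le e^{H/\kappa}$.

Writing $\rho=\rho_{\hat r_T}$, we split the regret into three terms:
$$R_{\pi^*}(T)-R_{\mathcal A}(T)=\big(R_{\pi^*}(T)-T\rho(\pi^*)\big)+T\big(\rho(\pi^*)-\rho(\pi')\big)+\big(T\rho(\pi')-R_{\mathcal A}(T)\big).$$
The first term is at most $h$ by Lemma 1(c). In each state, $Q^{\pi^*}_{\hat r_T}$ equals $\kappa\ln(\pi'/\pi^*)$ plus a constant. By (1), the second term therefore equals $-\kappa TJ$. Thus
$$R_{\pi^*}(T)-R_{\mathcal A}(T)\le h-\kappa TJ+T\rho(\pi')-R_{\mathcal A}(T). \tag{4}$$

The last difference is controlled by two lemmas, proved in Appendices B and C. Let $\psi(z)=|z|(1+\ln_+|z|)$, where $\ln_+=\max(\ln,0)$.

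**Lemma 3.** Let $\lambda>0$ and $T\ge H\ell$. For every policy $\pi$ and every decomposition $z_\pi=z_1+z_2$ into real functions, OMDP-HP satisfies
$$T\rho(\pi)-R_{\mathcal A}(T)\le U-h+\frac{8HT}\lambda\,\mathbb E_uz_1^2+\Lambda\sqrt{HT}\;\mathbb E_u\psi(z_2).$$
This remains true if $u$ is replaced throughout by any positive policy.

**Lemma 4.** We have $\mathbb E_{s\sim d_{\pi'}}D(\pi'(s)\|u(s))\le4KJ$. Moreover, there is a decomposition $z_{\pi'}=z_1+z_2$ with
$$\mathbb E_uz_1^2\le48HJ,\qquad\mathbb E_u\psi(z_2)\le24H(K+H)J .$$

The exponential factor $K$ is confined to $z_2$, whose cost grows only like $\sqrt T\ln T$. Substituting both lemmas into (4) gives
$$R_{\pi^*}(T)-R_{\mathcal A}(T)\le U-\frac{J\sqrt T}2\Big(\kappa\sqrt T-48H^{3/2}(K+H)\Lambda\Big). \tag{5}$$
Under (2), this is at most $U$.

It remains to prove (3). We use
$$\psi(y-1)\le3(y\ln y-y+1)\qquad(y\ge2). \tag{6}$$
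This holds at $y=2$, and the derivatives satisfy $2+\ln(y-1)\le3\ln y$ because $y^3/(y-1)\ge8>e^2$. Since $\psi\le1$ on $[-1,1]$, Lemma 1(b) yields
$$\mathbb E_u\psi(z_\pi)\le1+3D(\mu_\pi\|\mu_u)\le1+3H\ln|A|.$$
Lemma 3 with $z_1=0$ and Lemma 1(c) now give (3). This completes the proof of Theorem 2.

### 3.3 Lower bounds

Consider the following *delay MDP*, with $n=\lceil\tau\rceil$. The actions are $\pm1$. The states are the initial state $0$ and the pairs $(\pm1,i)$ for $1\le i\le n$. Every transition restarts at $0$ with probability $1-\alpha$. Otherwise, action $a$ leads from $0$ to $(a,1)$, and either action leads from $(\chi,i)$ to $(\chi,\min(i+1,n))$. Assumptions 1 and 2 both hold.

**Theorem 5.** Let $C=1/6$ for an arbitrary MDP, or $C=\tau^2/220$ for the delay MDP.

(a) For every $\kappa>0$ and every algorithm that is not told the horizon, there is an infinite reward sequence with
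$$\limsup_{T\to\infty}\frac{L^\kappa_{\mathcal A}(T)}{\ln\ln T}\ge\frac C{8\kappa}.$$

(b) If $T\ge\lceil\tau\rceil\max(4,h^2/\kappa^2)$, the minimax regret is at least $C/(4\kappa)$.

The proof is in Appendix D. It follows that the anytime bound of Theorem 2 is asymptotically optimal in $T$, $\tau$ and $\kappa$, up to a universal factor. The known-horizon bound is optimal up to a universal factor and the transient term $2h$.

### 3.4 The temperature threshold

Condition (2) asks for a horizon that is exponential in $1/\kappa$. We now show that this is necessary, and we find the exact exponent for every MDP.

Let $S_r$ be the recurrent class of the policy that chooses uniformly among the actions with $\Delta_r(s,a)=0$. If $r$ is not neutral, some state of $S_r$ has an action with positive gap. Otherwise $S_r$ would be closed under all actions, so it would equal $S$ and $\Delta_r$ would vanish. We may therefore define
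$$\Delta_{\min}(r)=\min\{\Delta_r(s,a):s\in S_r,\ \Delta_r(s,a)>0\},\qquad\Delta^*=\sup_{r\text{ not neutral}}\Delta_{\min}(r),$$
where $r$ takes values in $[0,1]$. The reward that is $0$ at one pair and $1$ elsewhere has $\Delta_{\min}=1$, so $1\le\Delta^*\le H$.

**Theorem 6.** Fix an MDP and $\theta>0$, and let $\kappa=\theta/\ln T$. As $T\to\infty$, the minimax regret is
$$\Theta(\sqrt T)\quad\text{if }\theta<2\Delta^*,\qquad\qquad\Theta(\ln T)\quad\text{if }\theta>2\Delta^*.$$

The proof is in Appendix E.

**Remark.** At a low temperature, the minimax regret is not monotone in the horizon. It grows like $\sqrt T$ until $\ln T\approx2\Delta^*/\kappa$, and then falls to order $1/\kappa$. In the delay MDP, give reward $1$ to the pair $(0,+1)$ and to the states $(+1,i)$, and reward $0$ elsewhere. The only positive gap is $\Delta_r(0,-1)=h$, so $\Delta^*\ge h$. Hence the exponent $2H/\kappa$ required by (2) cannot be lowered below $2(H-1)/\kappa$.

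## 4 Online MDPs with general operators

We now turn to the general framework of Ma et al. (2015). Write $\|\pi-\pi'\|=\max_s\|\pi(s)-\pi'(s)\|_1$. Their conditions give
$$\|\Gamma(r,V)-\Gamma(r',V')\|\le\xi\big(\|r-r'\|_\infty+\|V-V'\|_\infty\big),\qquad\|\mathcal V_r^\pi-\mathcal V_r^{\pi'}\|_\infty\le C_\pi\|\pi-\pi'\|,$$
and they set $C_v=\xi C_\pi$.

If $C_v<1$, the map $V\mapsto\mathcal V_r^{\Gamma(r,V)}$ is a contraction, so each $r$ has a unique fixed point $b(r)$. The map $b$ is Lipschitz, because
$$\|b(r)-b(r')\|\le\xi(1+2h)\|r-r'\|_\infty+C_v\|b(r)-b(r')\|.$$
The next theorem therefore covers all such operators that output positive policies. Its implied constants depend on the MDP and on $b$.

**Theorem 7.** Let $b$ be a Lipschitz map from $[0,1]^{S\times A}$ to positive policies, and measure regret against $b(\hat r_T)$.

(a) If $b$ is constant on the neutral rewards, the minimax regret is $O(1)$, and an anytime algorithm has regret $O(\ln\ln T)$.

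(b) Otherwise, the minimax regret is $\Theta(\sqrt T)$.

*Proof.* (a) Run OMDP-HP with $u$ replaced by the common value of $b$ on the neutral rewards. Put $r=\hat r_T$. Let $\mu^+$ and $\mu^-$ maximize and minimize $\langle\mu,r\rangle$ over $\mathcal M$, and let $\omega=\langle\mu^+-\mu^-,r\rangle\in[0,1]$.

The neutral rewards are the points of the cube with $\langle\mu-\mu',r\rangle\le0$ for all vertices $\mu,\mu'$ of $\mathcal M$. By Hoffman (1952), the distance to the solution set of a fixed feasible finite system of linear inequalities is at most a constant times the largest violation. So $r$ is within $O(\omega)$ of a neutral reward. Lemma 1(a) then gives $\|\mu_{b(r)}-\mu_u\|_1=O(\omega)$.

By compactness, all entries of $\mu_{b(r)}$ are at least some $\delta>0$ that does not depend on $r$. Hence
$$\mu_\pi=\mu_{b(r)}+\delta\omega(\mu^+-\mu^-)$$
is nonnegative and lies in $\mathcal M$. The corresponding policy satisfies $\rho_r(\pi)=\rho_r(b(r))+\delta\omega^2$ and $\|z_\pi\|_\infty\le C_1\omega$ for a constant $C_1>0$. By Lemma 3 with $z_2=0$, the regret is at most
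$$U+\big(8HC_1^2/\lambda-\delta\big)T\omega^2 .$$
The choice $\lambda=8HC_1^2/\delta$ proves both claims.

(b) Under Assumption 1, regret $O(\sqrt T)$ is attainable against all policies (Even-Dar et al., 2009). For the lower bound, take neutral rewards $r^+,r^-$ with $b(r^+)\ne b(r^-)$. Since these policies are positive, their stationary measures differ. Choose $v$ with $\|v\|_\infty\le1/2$ and
$$\langle\mu_{b(r^+)}-\mu_{b(r^-)},v\rangle=4\gamma>0.$$
By continuity, there is $\epsilon\in(0,1)$ such that $|\langle\mu_{b(r)}-\mu_{b(r^\pm)},v\rangle|\le\gamma$ whenever $\|r-r^\pm\|_\infty\le\epsilon$.

For $t\le N=\lfloor\epsilon T\rfloor$, let $r_t=\frac12+\sigma_tv$ with independent uniform signs $\sigma_t$. Put $X=\sum_{t\le N}\sigma_t$. In the remaining steps, use $\tilde r=r^+$ if $X>0$ and $\tilde r=r^-$ otherwise.

Averaged over the signs, any algorithm earns at most $N/2+(T-N)\mathbb E\rho^*_{\tilde r}+h$. Since $\|\hat r_T-\tilde r\|_\infty\le\epsilon$ and $\tilde r$ is neutral, the comparator earns at least
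$$N/2+X\langle\mu_{b(\tilde r)},v\rangle-\gamma|X|+(T-N)\rho^*_{\tilde r}-h .$$
The second term has mean $2\gamma\mathbb E|X|$. The expected regret is thus at least $\gamma\mathbb E|X|-2h=\Omega(\sqrt T)$. ∎

A small change of the operator can switch between the two cases. Insert a discount factor $\beta\in[0,1)$ into the Gibbs operator, so that $\Gamma(r,V)=\Gamma_\kappa(r,\beta V)$, and take $\kappa$ large enough that $C_v<1$. Suppose that two actions at some state have different transition probabilities. Choose a small function $\Phi$ on $S$ such that $P\Phi$ separates them.

The reward $r=\frac12+\Phi-P\Phi$ is neutral, and every policy has value function $\Phi$ plus a constant. Hence $b(r)\propto\exp(-(1-\beta)P\Phi/\kappa)$ is not uniform, whereas the fixed point for a constant reward is uniform. So every $\beta<1$ has minimax regret $\Theta(\sqrt T)$, however small $C_v$ is, while $\beta=1$ has bounded minimax regret.

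## 5 Regret of the OMDP-PI algorithm

With the Gibbs operator at temperature $\kappa'$, OMDP-PI starts from $\pi_1=u$ and plays
$$\pi_{t+1}=\Gamma_{\kappa'}(\hat r_t,V_t),\qquad V_t=\frac1t\sum_{k\le t}\mathcal V_{r_k}^{\pi_k}.$$
The following result is proved in Appendix F.

**Proposition 8.** Let $\mathcal A$ be OMDP-PI at temperature $\kappa'$.

(a) If $|A|=2$, $\kappa'=\kappa$ and $4$ divides $T$, some reward sequence gives
$$L^\kappa_{\mathcal A}(T)\ge\frac T8\Big(\tanh\frac1{4\kappa}-\tanh\frac1{6\kappa}\Big).$$

(b) If $\kappa'\le\kappa e^{-H/\kappa}/4$, then for all $T$ and all rewards,
$$L^\kappa_{\mathcal A}(T)\le\frac{H^3}{2\kappa'}(1+\ln T)+2h .$$

(c) If $|A|=2$, then for any fixed $\kappa'$, some reward sequence gives $L^\kappa_{\mathcal A}(T)\ge(1-o(1))\ln T/(8\kappa')$ along even $T$.

The hindsight policy is generated by $\Gamma_\kappa$, and $C_v=O(1/\kappa)$ on a fixed MDP. Part (a) therefore contradicts Theorem 1 of Ma et al. (2015) for arbitrarily small $C_v$. Their argument needs the comparator to be both a fixed point and optimal among Gibbs policies. These requirements conflict whenever $J>0$, because the sharpened policy $\pi'$ is then strictly better.

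Part (b) repairs the result without any condition on $C_v$. Part (c) shows that no fixed temperature reaches the optimal rate.

## 6 Comparison with previous works

- **Lipschitz policy iteration** (Perkins and Precup, 2002; Ma et al., 2015). These works assume a small Lipschitz constant so that policy iteration contracts. Without such a condition, Gibbs fixed points need not be unique (Asadi and Littman, 2017). Theorem 2 competes with all of them, and Theorem 6 identifies the temperature condition that governs the regret.

- **Occupancy measure methods** (Zimin and Neu, 2013; Dick et al., 2014; Cardoso et al., 2019). We use their reduction to optimization over $\mathcal M$. Their bounds hold against all policies and grow at least as $\sqrt T$. Our faster rates concern a weaker comparator, although (3) retains a guarantee of the usual kind.

- **Fast rates from control costs** (Neu and Gómez, 2017). In linearly solvable MDPs, following the leader has regret $O(\ln^2T)$. There, both the agent and the comparator pay a divergence penalty. Our returns are linear in the rewards, and only the choice of comparator is smooth.

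- **General benchmarks and comparator-adaptive learning.** Cover (1966) and McMahan and Abernethy (2013) studied benchmarks other than the best fixed decision, in problems without states. Even-Dar et al. (2008) obtained constant regret to the average expert. The closest antecedent of Lemma 3 is the work of Zhang et al. (2022), who absorb switching costs by enlarging the coefficient of a backward heat equation. Our potential also draws on the hyperbolic regularizer of Ghai et al. (2020), the divergence regularizers of Negrea et al. (2021), and mixtures over rates (Robbins, 1970; Koolen and van Erven, 2015). The main new step in the upper bound is Lemma 4, which gives the optimal coefficient $\tau^2/\kappa$ at every temperature.

- **Other tools.** Lemma 1(b) adapts the divergence contraction theorem of Cohen et al. (1993). Holding random rewards constant over blocks, as in Theorem 5, is a standard device for delayed prediction (Weinberger and Ordentlich, 2002).

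## 7 Conclusion and future work

We determined the optimal regret against the hindsight policy of Gibbs policy iteration. It is bounded for a known horizon and has order $(\tau^2/\kappa)\ln\ln T$ otherwise, independently of the size of the MDP. The regret leaves the $\sqrt T$ regime at the sharp threshold $\kappa\ln T=2\Delta^*$. For general contractive operators with positive probabilities, the only possible regret exponents are $0$ and $1/2$.

OMDP-HP solves a convex program at each step, and we do not know a closed-form policy iteration with the same guarantee. The critical case $\theta=2\Delta^*$, operators that assign zero probabilities, and bandit feedback also remain open.

# Appendix

## A Proof of Lemma 1

Write $d,\mu$ and $d',\mu'$ for the stationary measures of $\pi$ and $\pi'$.

(a) Let $e=\mathbb E_{s\sim d}\|\pi(s)-\pi'(s)\|_1$. The identity $d-d'=d(P^\pi-P^{\pi'})+(d-d')P^{\pi'}$ gives $\|d-d'\|_1\le he$. Hence $\|\mu-\mu'\|_1\le e+\|d-d'\|_1\le He$.

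(b) For $\gamma>0$, let
$$E_\gamma(\mu,\mu')=\tfrac12\big(\|\mu-\gamma\mu'\|_1-|1-\gamma|\big).$$
This is the smaller of the masses of the positive and negative parts of $\mu-\gamma\mu'$. The scalar identity
$$x\ln x-x+1=\int_0^1(\gamma-x)_+\frac{d\gamma}\gamma+\int_1^\infty(x-\gamma)_+\frac{d\gamma}\gamma$$
shows that $D(\mu\|\mu')=\int_0^\infty E_\gamma(\mu,\mu')\,d\gamma/\gamma$. The same formula holds for $d,d'$.

Put $\nu=\mu-\gamma\mu'$ and $m=E_\gamma(d,d')$. Choose a measure $\nu_1\le\nu_+$ of mass $m$ supported on states with $d>\gamma d'$. Likewise choose $\nu_2\le\nu_-$ of mass $m$ supported on states with $d<\gamma d'$.

These sets of states are disjoint, so a single policy gives the conditional action distributions of both $\nu_1$ and $\nu_2$. Assumption 1 then yields $\|(\nu_1-\nu_2)P\|_1\le2\alpha m$. By stationarity,
$$\|d-\gamma d'\|_1=\|\nu P\|_1\le\|\nu\|_1-2m+2\alpha m .$$
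That is, $(2-\alpha)E_\gamma(d,d')\le E_\gamma(\mu,\mu')$.

Let $e=\mathbb E_{s\sim d}D(\pi(s)\|\pi'(s))$. Integration and the chain rule give
$$(2-\alpha)D(d\|d')\le D(\mu\|\mu')=D(d\|d')+e .$$
Thus $D(d\|d')\le he$ and $D(\mu\|\mu')\le He$.

(c) Let $e_t$ be the $\ell_1$ distance between the law of $s_t$ and $d_{\pi_t}$. Then $e_1\le2$ and $e_{t+1}\le\alpha e_t+\|\mu_{\pi_{t+1}}-\mu_{\pi_t}\|_1$. The expected reward at step $t$ differs from $\rho_{r_t}(\pi_t)$ by at most $e_t/2$. Summing the recursion proves the claim. ∎

## B Proof of Lemma 3

The function $F_t(y)$ is smooth in $(t,y)$, and $F_t'$ is a bijection of $\mathbb R$ with positive derivative. Moreover, $\partial_tF_t=-HF_t''$ and $H|F_t'''|\le F_t''$. Since $f_t'$ is the inverse of $F_t'$, we obtain, with $y=f_t'(z)$,
$$\partial_tf_t(z)=HF_t''(y)=\frac H{f_t''(z)},\qquad|\partial_tf_t'(z)|=\frac{H|F_t'''(y)|}{F_t''(y)}\le1. \tag{7}$$

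For real $t\in[0,T]$, put $Y(t)=\int_0^tr_{\lceil t'\rceil}\,dt'$ and
$$\Psi(t)=\max_{z\in\mathcal Z}\mathbb E_u[zY(t)-f_t(z)].$$
Let $z(t)$ be the maximizer, so that $z_{\pi_t}=z(t-1)$ for integer $t$. Define $g(t)=\mathbb E_u[1/f_t''(z(t))]$.

We first bound the length of the path $z(\cdot)$. Let $\delta=z(t')-z(t)$. Adding the first-order optimality conditions at $t$ and $t'$ gives
$$\mathbb E_u\big[\big(f_t'(z(t'))-f_t'(z(t))\big)\delta\big]\le\mathbb E_u\big[\big(Y(t')-Y(t)+f_t'(z(t'))-f_{t'}'(z(t'))\big)\delta\big].$$
Since $\mathbb E_u\delta=0$, we may subtract $1/2$ from the rewards. By (7), the right side is then at most $\frac32|t'-t|\,\mathbb E_u|\delta|$.

The left side equals $\mathbb E_u[f_t''(\zeta)\delta^2]$ for some $\zeta$ lying coordinatewise between $z(t)$ and $z(t')$. By the Cauchy–Schwarz inequality,
$$\mathbb E_u|\delta|\le\tfrac32|t'-t|\;\mathbb E_u[1/f_t''(\zeta)].$$
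As $\mathcal Z$ is compact, $z(\cdot)$ is Lipschitz. Letting $t'\to t$ and integrating, we find that its length $M=\int_0^T\mathbb E_u|\dot z(t)|\,dt$ is at most $\frac32\int_0^Tg$.

The function $\Psi$ is also Lipschitz. Almost everywhere, its derivative equals the time derivative of the objective at $z(t)$. Since $\Psi(0)=F_0(0)=\bar w$, (7) gives
$$\int_0^T\mathbb E_u[z(t)r_{\lceil t\rceil}]\,dt=\Psi(T)-\bar w+H\int_0^Tg .$$
Replacing $z(t)$ by $z(\lceil t\rceil-1)$ changes the left side by at most $M/2$ and turns it into $\sum_t\rho_{r_t}(\pi_t)-T\rho(u)$. Passing to $R_{\mathcal A}(T)$ by Lemma 1(c) costs at most $h+hM/2$. The total movement cost is therefore $HM/2\le H\int_0^Tg$, and
$$R_{\mathcal A}(T)\ge T\rho(u)+\Psi(T)-\bar w-h\ge T\rho(\pi)-\mathbb E_uf_T(z_\pi)-\bar w-h. \tag{8}$$

Next we bound $f_T$. Both versions contain a rate $\eta$ with weight $w$ such that
$$\ell\le H\eta^2T\le4\ell,\qquad w\ge\lambda e^{-\ell}.$$
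This is immediate for the known horizon. For the anytime version, $T\ge H\ell$ allows us to choose $k\ge0$ with $\ell\le4^{-k}T/H\le4\ell$. Then $k\le\ln T$, so $w_k\ge(2+\ln T)^{-2}\ge\lambda e^{-\ell}$.

Hence $F_T(y)\ge c\cosh(\eta y)$ with $c=\lambda e^{-5\ell}$. Taking conjugates and using $\operatorname{arsinh}x\le\ln(1+2x)$ for $x\ge0$, we get
$$f_T(z)\le\frac{|z|}\eta\ln\Big(1+\frac{2|z|}{c\eta}\Big)\le\sqrt{HT}\,|z|\Big(5\sqrt\ell+\ln\Big(1+\frac{2\sqrt{HT}|z|}\lambda\Big)\Big).$$
We use this estimate in two ways. The inequality $\ln(1+x)\le x$ and the arithmetic–geometric mean inequality give
$$\tfrac12f_T(2z)\le5\sqrt{HT\ell}\,|z|+\frac{4HTz^2}\lambda\le2\lambda\ell+\frac{8HTz^2}\lambda .$$
The inequality $\ln(1+xy)\le\ln(1+x)+\ln_+y$ and the fact that $\Lambda\ge1$ give
$$\tfrac12f_T(2z)\le\Lambda\sqrt{HT}\,\psi(z).$$
By convexity, $f_T(z_1+z_2)\le\frac12f_T(2z_1)+\frac12f_T(2z_2)$. Apply the first bound to $z_1$ and the second to $z_2$, and substitute into (8). ∎

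## C Proof of Lemma 4

We construct an intermediate policy $\nu$ that is close to $\pi'$ in divergence and close to $u$ in $\ell_1$ distance.

Fix a state and omit it from the notation. Put $q=\pi^*(s)$ and $x(a)=\pi'(a|s)/q(a)$. Then $\mathbb E_qx=1$, $1/x\le K$ and $j=\mathbb E_q[(x-1)\ln x]$. Since $(x-1)\ln x\ge1/3$ for $x<1/2$,
$$q(x<1/2)\le3j. \tag{9}$$
We also have
$$2x\ln x+1/x-x\le4(x-1)\ln x\qquad(x\ge1/2). \tag{10}$$
Indeed, both sides and their first derivatives vanish at $x=1$. Their second derivatives satisfy $2/x+2/x^3\le4/x+4/x^2$ on this range.

Because $x$ is proportional to $q$, we have $u=q/(xZ)$, where $Z=\mathbb E_q[1/x]\ge1$. Define
$$y=\min(1/x,2),\qquad Z'=\mathbb E_qy,\qquad\nu=qy/Z'.$$
Using $\ln Z\le Z-1$ and $\ln Z'\le Z'-1$, we obtain
$$D(\pi'\|u)\le\mathbb E_q[2x\ln x+1/x-x],\qquad D(\pi'\|\nu)\le\mathbb E_q[x\ln(x/y)+y-x].$$
For $x\ge1/2$, both integrands are bounded by (10). For $x<1/2$, the first is at most $K\le3K(x-1)\ln x$, and the second is at most $2\le6(x-1)\ln x$.

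Furthermore, $u\ge(Z'/Z)\nu$, so $\|\nu-u\|_1\le2(Z-Z')/Z\le2K\,q(x<1/2)$. Together with (9), these estimates show that in every state
$$D(\pi'\|u)\le4Kj,\qquad D(\pi'\|\nu)\le6j,\qquad\|\nu-u\|_1\le6Kj. \tag{11}$$
Averaging the first inequality proves the first claim of the lemma.

We now pass to stationary measures. Let $g=\mu_{\pi'}/\mu_u$ and $\tilde g=\mu_\nu/\mu_u$. The squared Hellinger distance is at most the divergence. Thus Lemma 1(b) and (11) give
$$\mathbb E_u\big(\sqrt g-\sqrt{\tilde g}\big)^2\le D(\mu_{\pi'}\|\mu_\nu)\le6HJ,\qquad D(\mu_{\pi'}\|\mu_u)\le4HKJ. \tag{12}$$
Let $m(s)=\|\nu(s)-u(s)\|_1\le\min(2,6Kj(s))$. Since $\tilde g\le2g+2(\sqrt g-\sqrt{\tilde g})^2$, Lemma 1(a) gives
$$\mathbb E_u|\tilde g-1|\le H\,\mathbb E_u[\tilde gm]\le H(12KJ+24HJ). \tag{13}$$

Set
$$z_1=\min(g,2)-\min(\tilde g,2),\qquad z_2=g-1-z_1 .$$
Then $z_1^2\le8(\sqrt g-\sqrt{\tilde g})^2$, so $\mathbb E_uz_1^2\le48HJ$ by (12).

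Where $g\le2$, we have $z_2=\min(\tilde g,2)-1$, and hence $\psi(z_2)\le|\tilde g-1|$. Where $g>2$, we have $|z_2|\le g-1$, and hence $\psi(z_2)\le3(g\ln g-g+1)$ by (6). Therefore (12) and (13) give
$$\mathbb E_u\psi(z_2)\le\mathbb E_u|\tilde g-1|+3D(\mu_{\pi'}\|\mu_u)\le24H(K+H)J .$$
∎

## D Proof of Theorem 5

We use rewards $r_t=\frac12+x_tv$ with $\|v\|_\infty\le1/2$. Divide time into blocks of length $n$, numbered from $0$. Set $x_t=0$ in block $0$, and $x_t=\sigma_i\in\{\pm1\}$ in block $i\ge1$. Let $W_k=\sum_{i\le k}\sigma_i$ and $X=\sum_{t\le T}x_t$. Let $m_t$ be the expectation of $v(s_t,a_t)$ under the algorithm, given the rewards. We specify $n$ and $v$ separately for the two cases.

*Arbitrary MDP.* Take $n=1$. Let $v$ depend only on the action, with value $1/2$ on $\lfloor|A|/2\rfloor$ actions, $-1/2$ on equally many, and $0$ on any remaining action. A state-independent policy has value function zero. So the state-independent policy proportional to $\exp(Xv/(\kappa T))$ is a hindsight policy. Its return is at least
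$$\frac T2+\frac X3\tanh\frac X{2\kappa T}.$$
The quantity $m_t$ depends only on $r_1,\ldots,r_{t-1}$.

*Delay MDP.* Take $n=\lceil\tau\rceil$. Let $v=\pm1/2$ at the states $(\pm1,n)$, and $v=0$ elsewhere. Let $\chi_t$ be $a_t$ if $s_t=0$, and the first coordinate of $s_t$ otherwise.

For $t>n$, the agent is at depth $n$ exactly when none of the last $n$ transitions was a restart. Thus $m_t=\frac12\alpha^n\mathbb E\chi_{t-n}$, which depends only on the signs of earlier blocks.

For the reward $\hat r_T$, every policy has
$$Q(0,+1)-Q(0,-1)=\frac XT\sum_{i\ge n}\alpha^i=\frac{\alpha^nhX}T.$$
Under the hindsight policy, $\mathbb E\chi_t=\tanh(\alpha^nhX/(2\kappa T))$ at all times. Its return is therefore
$$\frac T2+\frac{\alpha^nX}2\tanh\frac{\alpha^nhX}{2\kappa T}.$$

In both cases, at $T=n(k+1)$ we have $X=nW_k$ and
$$L^\kappa_{\mathcal A}(T)\ge c_1X\tanh\frac{c_2X}{\kappa T}-G_k,\qquad G_k=\sum_{t\le n(k+1)}x_tm_t. \tag{14}$$
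Here $(c_1,c_2)$ is $(1/3,1/2)$ in the first case and $(\alpha^n/2,\alpha^nh/2)$ in the second. In both cases $nc_1c_2\ge C$, where the second uses $\alpha^n\ge e^{-2}$. For independent uniform signs, $G_k$ is a martingale with $G_0=0$.

(a) Fix any signs $\sigma_1,\ldots,\sigma_{k_0}$, and draw the later ones independently and uniformly. Let $N\to\infty$.

For the powers of two $k\in[\sqrt N,N/2]$, the increments $W_{2k}-W_k$ are independent. By the Berry–Esseen theorem, each exceeds $\sqrt{k\ln\ln N}$ in absolute value with probability at least $(\ln N)^{-1/2-o(1)}$. There are $\Omega(\ln N)$ increments, so one of them does with probability $1-o(1)$. One of its endpoints $k\in[\sqrt N,N]$ then satisfies
$$W_k^2\ge\tfrac18k\ln\ln N .$$

Stop at the first such $k$, or at $N$ if there is none. The first term of (14) is nonnegative and increasing in $|X|$. When the threshold is reached, this term is at least $(1-o(1))C\ln\ln N/(8\kappa)$, because $\tanh y\sim y$ as $y\to0$. By optional stopping, the stopped martingale has mean $G_{k_0}$, which does not depend on $N$.

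Hence some extension of the given signs ends at a $k\in[\sqrt N,N]$ with
$$L^\kappa_{\mathcal A}(n(k+1))\ge(1-o(1))\frac C{8\kappa}\ln\ln N .$$
Repeating this extension with errors tending to zero produces the required infinite sequence.

(b) Use $k=\lfloor T/n\rfloor-1$ random signs, and set $x_t=0$ afterwards. Then (14) still holds. Since $T\ge4n$, the variance $V=\mathbb EX^2=n^2k$ lies in $[nT/2,nT]$. Also $\mathbb EX^4\le3V^2$.

Put $\beta=c_2/(\kappa T)$. The condition on $T$ gives $\beta^2V\le1/2$. From $y\tanh y\ge y^2-y^4/3$, we obtain
$$\mathbb EL^\kappa_{\mathcal A}(T)\ge c_1\beta V(1-\beta^2V)\ge\frac{nc_1c_2}{4\kappa}\ge\frac C{4\kappa}.$$
∎

## E Proof of Theorem 6

We use the following description of fixed points at low temperature, which is proved in Appendix G.

**Proposition 9.** Let $r^{(i)}\to r$ and $\kappa_i\to0$. Let $\pi_i$ be a fixed point of $\Gamma_{\kappa_i}$ for $r^{(i)}$, and let $\pi_i'\propto\pi_i^2$.

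(a) For all $s,a$, we have $\kappa_i\ln\pi_i(a|s)\to-\Delta_r(s,a)$ and $\kappa_i\ln\pi_i'(a|s)\to-2\Delta_r(s,a)$.

(b) For $s\in S_r$, we have $\kappa_i\ln d_{\pi_i'}(s)\to0$.

(c) If $r$ is not neutral, then $\langle\mu_{\pi_i},\Delta_r\rangle\le\exp\big(-(\Delta_{\min}(r)-o(1))/\kappa_i\big)$.

For every $\theta$, the minimax regret is $O(\sqrt T)$ by Even-Dar et al. (2009) and $\Omega(\ln T)$ by Theorem 5(b). Two bounds remain.

*Upper bound for $\theta>2\Delta^*$.* Run the known-horizon version of OMDP-HP with $\lambda=768H^2/\kappa$. Then $U$ and $\Lambda$ are $O(\ln T)$. We claim that the regret is at most $U$ for all large $T$.

Suppose otherwise. Choose horizons $T\to\infty$, with reward sequences and hindsight policies $\pi^*$ for which the regret exceeds $U$. Passing to a subsequence, assume that $\hat r_T\to r$.

By (5), we must have $K\ge T^{1/2-o(1)}$. Proposition 9(a) then gives
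$$\max_{s,a}\Delta_r(s,a)=\lim\kappa\ln K\ge\theta/2,$$
so $r$ is not neutral.

Since the regret is positive, (4) and the bound (3) for $\pi'$ give $\kappa TJ=O(\sqrt T\ln T)$. Hence
$$J\le T^{-1/2+o(1)}. \tag{15}$$

On the other hand, choose $s\in S_r$ and $a$ with $0<\Delta_r(s,a)\le\Delta^*$. By Proposition 9(a), $\pi'(a|s)/\pi^*(a|s)\to0$. So (9) eventually gives $j(s)\ge\pi^*(a|s)/3$. By Proposition 9(a) and (b),
$$J\ge\tfrac13d_{\pi'}(s)\pi^*(a|s)\ge T^{-\Delta^*/\theta-o(1)}.$$
This contradicts (15), because $\Delta^*/\theta<1/2$.

*Lower bound for $\theta<2\Delta^*$.* Choose a non-neutral $r$ and $\epsilon\in(0,1)$ with $(1-\epsilon)\Delta_{\min}(r)>\theta/2$. Put $v=r-\frac12$ and $\rho_v^*=\rho_r^*-\frac12$.

For $t\le N=\lfloor\epsilon T\rfloor$, let $r_t=\frac12+\sigma_tv$ with independent uniform signs, and put $X=\sum_{t\le N}\sigma_t$. Afterwards use $r$ if $X>0$, and the constant reward $1/2$ otherwise. Define
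$$B=T/2+(T-N)\rho_v^*\,\mathbf 1\{X>0\}.$$
Every algorithm has expected return at most $\mathbb EB+h$.

If $0<X\le T^{2/3}$, then $\hat r_T$ tends to $\frac12+(1-\epsilon)v$, whose gap function is $(1-\epsilon)\Delta_r$. Apply Proposition 9(c) to the worst such $X$ for each $T$. It gives, uniformly,
$$\rho_v^*-\rho_v(\pi^*)=\langle\mu_{\pi^*},\Delta_r\rangle\le T^{-(1-\epsilon)\Delta_{\min}(r)/\theta+o(1)}=o(T^{-1/2}).$$
By Lemma 1(c), $R_{\pi^*}(T)\ge B+X\rho_v^*-o(\sqrt T)$.

If $-T^{2/3}\le X\le0$, then $\operatorname{sp}Q^{\pi^*}_{\hat r_T}\le HT^{-1/3}=o(\kappa)$. Thus $\pi^*\to u$ uniformly, and $R_{\pi^*}(T)\ge B+X\rho_v(u)-o(1)|X|-h$.

The event $|X|>T^{2/3}$ has probability $o(1/T)$ by Hoeffding's inequality. By the symmetry of $X$, the expected regret is at least
$$\tfrac12\,\mathbb E|X|\,\big(\rho_r^*-\rho_r(u)\big)-o(\sqrt T).$$
This is $\Omega(\sqrt T)$, because $\rho_r^*-\rho_r(u)=\langle\mu_u,\Delta_r\rangle>0$. ∎

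## F Proof of Proposition 8

For (a) and (c), name the actions $\pm1$ and use $r_t(s,a)=(1+ax_t)/2$. Let $\hat x_t$ be the average of $x_1,\ldots,x_t$, with $\hat x_0=0$. By induction, the policies of OMDP-PI are state-independent and $V_t=0$. Its mean action at step $t$ is therefore $\tanh(\hat x_{t-1}/(2\kappa'))$. The state-independent policy with mean action $\tanh(\hat x_T/(2\kappa))$ is a hindsight policy. Hence
$$L^\kappa_{\mathcal A}(T)\ge\frac12\sum_{t\le T}x_t\Big(\tanh\frac{\hat x_T}{2\kappa}-\tanh\frac{\hat x_{t-1}}{2\kappa'}\Big). \tag{16}$$

(a) Take $x_t=0$ for $t\le T/2$ and $x_t=1$ afterwards. Then $\hat x_T=1/2$, and all terms of (16) are nonnegative. For the $T/4$ steps with $T/2<t\le3T/4$, we have $\hat x_{t-1}\le1/3$. These steps give the stated bound.

(c) Take $x_t=(-1)^{t+1}$. For even $T$, the right side of (16) is
$$\frac12\sum_{t\le T,\ t\text{ even}}\tanh\frac1{2\kappa'(t-1)}=(1+o(1))\frac{\ln T}{8\kappa'} .$$

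(b) Fix a state $s$ and put $Q_t=Q_{r_t}^{\pi_t}(s,\cdot)$. The distribution $\pi_{t+1}(s)$ maximizes $\sum_{k\le t}g_k(q)$, where
$$g_k(q)=\langle q,Q_k\rangle-\kappa'D(q\|u(s)).$$
The be-the-leader inequality (Cesa-Bianchi and Lugosi, 2006, Lemma 3.1) states that $\sum_{t\le T}g_t(\pi_{t+1}(s))\ge\sum_{t\le T}g_t(q)$ for every $q$. Since divergences are nonnegative,
$$\sum_{t\le T}\langle\pi'(s)-\pi_{t+1}(s),Q_t\rangle\le\kappa'T\,D(\pi'(s)\|u(s)).$$

The running average of the $Q_k$ changes at step $t$ by a vector of span at most $2H/t$. The derivative of the softmax map in a direction $y$ has $\ell_1$ norm equal to a mean absolute deviation of $y$, which is at most $\operatorname{sp}(y)/2$. Thus
$$\|\pi_{t+1}(s)-\pi_t(s)\|_1\le\frac H{\kappa't},\qquad\langle\pi_{t+1}(s)-\pi_t(s),Q_t\rangle\le\frac{H^2}{2\kappa't}.$$
Average over $s\sim d_{\pi'}$, and apply (1), Lemma 4 and Lemma 1(a) and (c). This gives
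$$T\rho(\pi')-R_{\mathcal A}(T)\le4K\kappa'TJ+\frac{(1+h)H^2}{2\kappa'}(1+\ln T)+h .$$
Since $4K\kappa'\le\kappa$, substitution into (4) proves the claim. ∎

## G Proof of Proposition 9

(a) Write $Q_i=Q^{\pi_i}_{r^{(i)}}$. A Gibbs average of $Q_i(s,\cdot)$ is within $\kappa_i\ln|A|$ of its maximum. Hence every limit point of the bounded sequence $(\rho_{r^{(i)}}(\pi_i),\mathcal V^{\pi_i}_{r^{(i)}})$ solves the optimality equation for $r$. By uniqueness,
$$\max_bQ_i(s,b)-Q_i(s,a)\to\Delta_r(s,a).$$
The left side differs from $-\kappa_i\ln\pi_i(a|s)$ by at most $\kappa_i\ln|A|$, which gives the first limit. The second follows because $\sum_a\pi_i(a|s)^2\in[1/|A|,1]$.

(b) Some state has $d_{\pi_i'}$-probability at least $1/|S|$. Under Assumption 1, $S_r$ is the only recurrent class of the policy defining it. So $s$ can be reached from every state in at most $|S|$ transitions using actions of zero gap. By (a), each such transition has probability $e^{-o(1)/\kappa_i}$ under $\pi_i'$. Stationarity then gives $d_{\pi_i'}(s)\ge e^{-o(1)/\kappa_i}$.

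(c) Let $\tilde\pi_i$ be $\pi_i$ conditioned on the actions of zero gap. Its stationary distribution is supported on $S_r$, and $\langle\mu_{\tilde\pi_i},\Delta_r\rangle=0$. Lemma 1(a), with the expectation taken under $d_{\tilde\pi_i}$, gives
$$\langle\mu_{\pi_i},\Delta_r\rangle\le H\|\mu_{\tilde\pi_i}-\mu_{\pi_i}\|_1\le2H^2\max_{s\in S_r}\sum_{a:\Delta_r(s,a)>0}\pi_i(a|s).$$
Part (a) now yields the claim. ∎
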